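\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\diag}{diag}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title{Controllability of Multi-Agent Networks\\ That Are Heterogeneous Only in Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heterogeneity is known to make a multi-agent network controllable when each agent has real parameters to tune. This paper asks whether the dimensions of the agents can do so on their own. Each agent is a chain of integrators, the topology is undirected with fixed positive weights, and all agents use the same fixed positive gain. It is proved that some choice of dimensions makes the network controllable if and only if the topology is leader-follower connected. The worst-case cost is then determined. For connected graphs on $n$ nodes with one leader, unit weights and unit gain, dimensions up to $2^{n+o(n)}$ always suffice, and the star requires an agent of dimension at least $2^{n-2}$. The cost is caused by uncontrollable modes at roots of unity, and the proofs use covering systems of congruences and a sieve. If the common gain may avoid finitely many values, then dimensions up to the number of followers suffice, which is also optimal in the worst case.

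\medskip\noindent
\textbf{keywords:} Heterogeneous multi-agent networks; Controllability; Agent dimension; Leader-follower connected; Roots of unity.
\end{abstract}

\section{Introduction}

A multi-agent network (MAN) is steered by applying inputs to a few leaders and letting the interconnections carry them to the followers. Whether every state can be reached in this way depends on both the topology and the agents.

The question was raised for identical single integrators by Tanner \cite{Tanner}. Leader-follower connectedness is necessary \cite{Ji}, but it is not sufficient, since a symmetry fixing the leaders produces uncontrollable modes \cite{Rahmani}. Raising all agents to the same higher order does not help \cite{Wang09}. Making the agents differ does. This has been studied for nodal time constants \cite{Cowan,ZhaoSlotine}, for diagonal potentials \cite{Lindblad}, and for higher-order nodes in structured networks \cite{Peruzzo}. Criteria for mixtures of first-order and second-order agents were given in \cite{Guan}. The closest work is that of Zhao, Chen, Guan and Wang \cite{Zhao}. They allow controllable single-input agents of different dimensions, and show that agent-dependent gains can make the network controllable exactly when it is leader-follower connected.

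However, the guarantees of controllability in these works rest on a free choice of real parameters. In the protocol of \cite{Zhao}, a local feedback first turns agent $i$ into a chain of $m_i$ integrators. After that, the agents differ only in their gains and in their dimensions $m_i$. The proof of \cite[Corollary 3]{Zhao} asserts that, under a common gain, the dimensions have no effect on controllability. This is true for equal dimensions, but for unequal ones it fails in both directions (Example \ref{ex:both}). One is led to the following question, which does not seem to have been asked. \emph{If the weights and the common gain are fixed, can the dimensions alone make the network controllable, and how large must they be?}

The contributions of this paper, for undirected topologies with positive weights and a positive common gain, are as follows.
\begin{enumerate}
\item Suitable dimensions exist if and only if the topology is leader-follower connected (Theorem \ref{thm:exist}). No weight or gain is exceptional.
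\item For connected graphs with $n$ nodes, one leader, unit weights and unit gain, the largest dimension needed in the worst case lies between $2^{n-2}$ and $2^{n+O(n/\sqrt{\ln n})}$ (Corollary \ref{cor:rate}). The upper bound also holds for rational data of bounded size (Theorem \ref{thm:upper}).
\item The exponential cost disappears for such data when the coupling is strong enough, and for arbitrary weights when the gain may avoid finitely many values (Theorem \ref{thm:small}).
\end{enumerate}

A generic choice of dimensions does not work: on a star with many leaves, only a tiny fraction of the choices is controllable (Example \ref{ex:density}). The uncontrollable modes are common roots of polynomials evaluated at $(\lambda^{m_1},\dots,\lambda^{m_n})$. By a theorem of Bombieri and Zannier (see \cite{FGS}), the nonzero common roots of such specializations of coprime integer polynomials are roots of unity, unless the exponents satisfy a short linear relation. The main task here is to remove the roots of unity as well, while keeping the exponents small. Three ideas are borrowed. The link between cyclotomic factors and covering systems is due to Schinzel \cite{Schinzel}. Counting the other factors by the Mahler measure follows Dobrowolski \cite{Dob}. Comparing a polynomial with its value at the squares of the variables follows Beukers and Smyth \cite{BS}.

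Section 2 gives the model and the quoted tools. Section 3 contains the main results, Section 4 gives examples, and Section 5 concludes.

\medskip\noindent
\textbf{Notations:} $e_i$ is the $i$-th unit vector and $\xi^*$ is the conjugate transpose of $\xi$. Euler's function is $\varphi$, the number of distinct prime factors of $r$ is $\omega(r)$, and $p$ always denotes a prime. $\mu_q$ is the group of $q$-th roots of unity and $\Phi_q$ is the $q$-th cyclotomic polynomial. A polynomial is multi-affine if it has degree at most one in each variable. Constants in $O(\cdot)$ are absolute.

\section{Preliminaries}

\subsection{Graph theory}

The topology is an undirected graph on the nodes $1,\dots,n$, with weight $a_{ij}=a_{ji}>0$ on each edge and $a_{ij}=0$ otherwise. Its Laplacian is $L$. The nodes $1,\dots,N$ are followers and the others are leaders, where $1\le N<n$.

\begin{definition}[\cite{Ji}]
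The topology is \emph{leader-follower connected} if every follower is joined to a leader by a path.
\end{definition}

For such a topology we use two standard facts.
\begin{itemize}
\item[(G1)] $\xi^*L\xi>0$ for every nonzero $\xi\in\C^n$ that vanishes on the leaders.
\item[(G2)] Let $S$ be a set of followers, and let $H$ be the principal submatrix of $L$ on $S$ plus a nonnegative diagonal matrix. Then $H$ is positive definite and $H^{-1}$ is entrywise nonnegative. Moreover $(H^{-1})_{ij}>0$ whenever $i=j$ or $i$ and $j$ are joined by a path inside $S$.
\end{itemize}

\subsection{Model formulation}

Agent $i$ has the state $(x_i,\dot x_i,\dots,x_i^{(m_i-1)})\in\mathbb{R}^{m_i}$, where $m_i\ge1$, and obeys
\begin{equation}\label{net}
x_i^{(m_i)}=k\sum_{j=1}^n a_{ij}(x_j-x_i)+u_i,\qquad i=1,\dots,n.
\end{equation}
Here $k>0$ is the common gain. The input $u_i$ is free for each leader and is zero for each follower. This is the heterogeneous-dynamic network of \cite{Zhao} with the gains $\beta_i=(k,0,\dots,0)^T$.

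\begin{lemma}\label{lem:pbh}
Network \eqref{net} is uncontrollable if and only if there are $\lambda\in\C$ and a nonzero $\xi\in\C^n$, vanishing on the leaders, such that
\begin{equation}\label{pbh}
\bigl(kL+\diag(\lambda^{m_1},\dots,\lambda^{m_n})\bigr)\xi=0 .
\end{equation}
\end{lemma}

\begin{proof}
A left eigenvector $(\theta_{i,l})$ of the system matrix with eigenvalue $\lambda$ is characterized by $\theta_{i,l-1}=\lambda\theta_{i,l}$ for $2\le l\le m_i$ and $\lambda\theta_{i,1}=-k\sum_jL_{ji}\theta_{j,m_j}$. With $\xi_i=\theta_{i,m_i}$, these equations amount to $\theta_{i,l}=\lambda^{m_i-l}\xi_i$ and \eqref{pbh}. The eigenvector annihilates the input matrix exactly when $\xi$ vanishes on the leaders. The PBH test completes the proof.
\end{proof}

The dimensions of the leaders are therefore irrelevant, and we set them to $1$.

\subsection{Tools from number theory}

The following published results are used.
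\begin{itemize}
\item[(N1)] (Hough and Nielsen \cite{HN}.) If finitely many residue classes with distinct moduli greater than $1$ cover the integers, then some modulus is divisible by $2$ or by $3$.
\item[(N2)] (Dobrowolski \cite{Dob}.) There is $c>0$ with the following property. If an irreducible integer polynomial of degree $D$ has a root that is neither zero nor a root of unity, then the logarithm of its Mahler measure is at least $c/\ln^3(3D)$. Recall that the Mahler measure is multiplicative, is at least $1$ for nonzero integer polynomials, and is at most the maximum modulus on the unit circle.
\item[(N3)] (See Bateman \cite{Bateman}.) There is $C_0$ such that at most $C_0x$ positive integers $d$ satisfy $\varphi(d)\le x$. Splitting at $\varphi(d)=\sqrt D$ shows that a set of positive integers with $\sum\varphi(d)\le D$ has at most $C_1\sqrt D$ elements, where $C_1=C_0+1$.
\item[(N4)] (Chebyshev and Mertens.) For $y\ge3$ there are $O(y/\ln y)$ primes up to $y$, and
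\[
\sum_{p>y}p^{-3}=O\Bigl(\frac1{y^2\ln y}\Bigr),\qquad \sum_{p\le y}\frac1p=\ln\ln y+O(1).
\]
\end{itemize}

\section{Main results on controllability through dimensions}

The first subsection proves that suitable dimensions exist, the second determines their worst-case size, and the third gives conditions under which small dimensions suffice. The lemmas assume that the topology is leader-follower connected. The field generated by the entries of $kL$ is denoted by $\K$.

\subsection{Existence of Controllable Dimensions}

The dimensions will be chosen one at a time. For $1\le j\le N$, say that \emph{stage $j$ fails at $\lambda$} if \eqref{pbh} has a solution with $\xi_j=1$ and $\xi_i=0$ for all $i>j$. This depends only on $\lambda$ and $m_1,\dots,m_j$. By Lemma \ref{lem:pbh}, the network is controllable if and only if no stage fails.

Call $z\in\C^{j-1}$ \emph{critical} if there are $f\in\C$ and $\xi\in\C^n$, with $\xi_j=1$ and $\xi_i=0$ for $i>j$, such that
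\begin{equation}\label{crit}
\bigl(kL+\diag(z_1,\dots,z_{j-1},0,\dots,0)\bigr)\xi=-fe_j .
\end{equation}

\begin{lemma}\label{lem:crit}
1) If $z$ is critical, then $f=f_j(z)$ is uniquely determined and lies in $\K(z)$. For every embedding $\sigma:\K(z)\to\C$ that fixes $\K$, the point $\sigma z$ is critical and $f_j(\sigma z)=\sigma f_j(z)$.

2) There is a multi-affine $T_j\in\K[z_1,\dots,z_{j-1}]$ that vanishes at all critical points and is positive on $[0,\infty)^{j-1}$.
\end{lemma}

\begin{proof}
1) Let $H$ be the symmetric matrix in \eqref{crit}. Two solutions $(\xi,f)$ and $(\eta,f')$ satisfy $-f=\eta^TH\xi=\xi^TH\eta=-f'$. Equation \eqref{crit} is a solvable linear system over $\K(z)$ in the unknowns $\xi_1,\dots,\xi_{j-1},f$. So it has a solution in $\K(z)$, and $\sigma$ can be applied to that solution.

2) Let $H(z)$ be the leading $(j-1)\times(j-1)$ block of $H$. Put $b=(ka_{ij})_{i<j}$, $\gamma_i=k\sum_{s>j}a_{si}$ for $i\le j$, and $\gamma=(\gamma_i)_{i<j}$. Define
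\begin{equation}\label{T}
T_j(z)=\det\begin{pmatrix}H(z)&-b\\ \gamma^T&\gamma_j\end{pmatrix}.
\end{equation}
If $z$ is critical, this matrix annihilates $(\xi_1,\dots,\xi_j)^T$. Indeed, its first rows are the rows $i<j$ of \eqref{crit}, and its last row is minus the sum of the rows $s>j$.

For $z\ge0$ we have $T_j(z)=\det H(z)\,\bigl(\gamma_j+\gamma^TH(z)^{-1}b\bigr)$. By (G2), the determinant is positive and both terms in the bracket are nonnegative. Follow a path from $j$ towards a leader until it first reaches a node larger than $j$. If this takes one edge, then $\gamma_j>0$. Otherwise $\gamma^TH(z)^{-1}b>0$ by (G2).
\end{proof}

Now fix $m_1,\dots,m_{j-1}$ and a positive integer $g$ that divides all of them, and put
\[
\tau_j(w)=T_j\bigl(w^{m_1/g},\dots,w^{m_{j-1}/g}\bigr)\in\K[w].
\]
Then $\tau_j(0)>0$ and $\tau_j(1)>0$. Say that a factor $P$ of $\tau_j$ \emph{excludes} a value of $m_j$ if, for this value, stage $j$ fails at some $\lambda$ with $P(\lambda^g)=0$.

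\begin{lemma}\label{lem:excl}
If stage $j$ fails at $\lambda$, then $w=\lambda^g$ is a root of $\tau_j$ and $\lambda^{m_j}\in\K(w)$. Let $P$ be a factor of $\tau_j$ that is irreducible over $\K$. If its roots are roots of unity of order $q$, then the values it excludes lie in one residue class modulo $q$. If its roots are not roots of unity, then it excludes at most one value.
\end{lemma}

\begin{proof}
Failure at $\lambda$ means that $z(w)=(w^{m_i/g})_{i<j}$ is critical and $\lambda^{m_j}=f_j(z(w))$. This gives the first assertion, and also $w^{m_j}=f_j(z(w))^g$.

Suppose that $P$ excludes $m$ and $m'$ through its roots $w$ and $w'$. Apply the embedding $w'\mapsto w$ to the equation for $m'$. By Lemma \ref{lem:crit}, $w^{m'}=f_j(z(w))^g=w^m$. Since $w\neq0$, we get $w^{m-m'}=1$.
\end{proof}

The difficulty is that the excluded classes may cover all the integers. To restrict their moduli, call an integer $R\ge2$ a \emph{base} if, for all positive integers $t$ and $a$ with $a\equiv1\pmod R$ and $\gcd(a,t)=1$, the map $\theta\mapsto\theta^a$ on $\mu_t$ extends to an automorphism of $\K(\mu_t)$ fixing $\K$. Every multiple of a base is a base, and $2$ is a base when $\K=\Q$.

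\begin{lemma}\label{lem:ladder}
1) A base exists. If $R$ is a base and $\gcd(q,R)=1$, then $\Phi_q$ is irreducible over $\K$.

2) Let $R$ be a base, let $g=R^{N-j+1}$, and suppose that
\begin{equation}\label{ladder}
m_i\equiv R^{N-i}\pmod{R^{N-i+1}}
\end{equation}
for all $i\le j$. If stage $j$ fails at a root of unity $\lambda$, then the order $q$ of $w=\lambda^g$ satisfies $q>1$ and $\gcd(q,R)=1$.
\end{lemma}

\begin{proof}
1) Since $\K$ is finitely generated, its intersection with the union of all cyclotomic fields is a number field. It therefore lies in $\Q(\mu_R)$ for some $R\ge2$. For $t$ and $a$ as in the definition, raising to the power $a$ gives an automorphism of $E=\Q(\mu_{tR})$ that fixes $\K\cap E$. As $E/\Q$ is Galois, it extends to an automorphism of $\K E$ fixing $\K$. So $R$ is a base. If $\gcd(q,R)=1$, every unit modulo $q$ has a representative $a\equiv1\pmod R$, and so all primitive $q$-th roots of unity are conjugate over $\K$.

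2) By \eqref{ladder}, $g$ divides $m_1,\dots,m_{j-1}$. Since $\tau_j(1)\ne0$, we have $q>1$. Write $m_j=R^{N-j}s$ with $s\equiv1\pmod R$, and put $\theta=\lambda^{m_j}$. Then $\theta^R=w^s$, so $\theta\in\mu_{qR}$.

Suppose that a prime $p$ divides both $q$ and $R$. The integer $a=1+qR/p$ is congruent to $1$ modulo $R$ and modulo $q$. The corresponding automorphism of $\K(\mu_{qR})$ fixes $\K(w)$, which contains $\theta$ by Lemma \ref{lem:excl}. Hence $1=\theta^{qR/p}=w^{sq/p}$. This forces $p\mid s$, contrary to $s\equiv1\pmod R$.
\end{proof}

\begin{theorem}\label{thm:exist}
Fix an undirected topology with arbitrary positive weights, a set of leaders, and a gain $k>0$. There are dimensions $m_1,\dots,m_n$ that make Network \eqref{net} controllable if and only if the topology is leader-follower connected.
\end{theorem}

\begin{proof}
Necessity: If a connected component has no leader, its indicator vector solves \eqref{pbh} with $\lambda=0$.

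Sufficiency: Take a base $R$ divisible by $6$. Suppose that $m_1,\dots,m_{j-1}$ have been chosen to satisfy \eqref{ladder}, and consider the values of $m_j$ that satisfy \eqref{ladder}. By Lemmas \ref{lem:excl} and \ref{lem:ladder}, those for which stage $j$ fails lie in the union of a finite set and finitely many residue classes. There is at most one class for each $q>1$ with $\Phi_q\mid\tau_j$ and $\gcd(q,R)=1$.

These moduli are distinct and coprime to $6$. By (N1), the classes miss some integer, and hence a whole residue class modulo their least common multiple. That multiple is coprime to $R$, so the missed class contains infinitely many positive solutions of \eqref{ladder}. Choose $m_j$ among them and outside the finite set. Then stage $j$ does not fail. Do this for $j=1,\dots,N$.
\end{proof}

\begin{remark}
The sign of the gain matters. Take a unit-weight star with at least two leaves, led from its centre, and let $k=-1$. Then $\lambda=1$ and $\xi=e_1-e_2$ solve \eqref{pbh} for every choice of dimensions.
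\end{remark}

\subsection{Worst-Case Size of the Dimensions}

For $R=2$, condition \eqref{ladder} gives the followers different $2$-adic valuations. This cannot be avoided in general.

\begin{proposition}\label{prop:star}
Let the topology be a unit-weight star whose centre is the only leader, and let $k=1$. Network \eqref{net} is controllable if and only if $m_1,\dots,m_{n-1}$ have pairwise different $2$-adic valuations. In particular, controllability requires $\max_i m_i\ge2^{n-2}$.
\end{proposition}

\begin{proof}
Equation \eqref{pbh} reads $(1+\lambda^{m_i})\xi_i=0$ for each leaf $i$, together with $\sum_i\xi_i=0$. It has a nonzero solution exactly when $\lambda^{m_i}=\lambda^{m_j}=-1$ for two leaves $i\ne j$.

If $m_i$ and $m_j$ both have valuation $v$, any $\lambda$ with $\lambda^{2^v}=-1$ has this property. If their valuations differ, let $l$ be their least common multiple. One of $l/m_i$ and $l/m_j$ is odd and the other is even, so $\lambda^l$ would equal both $-1$ and $1$.
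\end{proof}

We now show that no topology is substantially worse than the star. The upper bound is proved under the following assumption, which holds for unit weights and unit gain.

\begin{itemize}
\item[(A)] There is an integer $1\le h\le2^n$ such that the entries of $hkL$ are integers of absolute value at most $2^n$.
\end{itemize}

Under (A) we have $\K=\Q$, and the base $R=2$ is available. The moduli in Lemma \ref{lem:ladder} are then only known to be odd, so (N1) does not apply. Whether distinct odd moduli can cover the integers is the Erd\H{o}s--Selfridge problem (see \cite{HN}), and we would also need a small uncovered integer. The proof below avoids that problem by using further properties of the network. It needs three lemmas.

\begin{lemma}\label{lem:mahler}
Under {\rm(A)}, if $\deg\tau_j\le D$ with $D\ge1$, then stage $j$ fails at a number other than a root of unity for only $O(n^2\ln^3(3D))$ values of $m_j$.
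\end{lemma}

\begin{proof}
Multiply the matrix in \eqref{T} by $h$. Its entries become integer polynomials in $w$ of modulus at most $2^{n+1}$ on the unit circle. Thus $h^j\tau_j$ is an integer polynomial with Mahler measure at most $n!\,2^{n(n+1)}$. By (N2) it has $O(n^2\ln^3(3D))$ non-cyclotomic irreducible factors. Each excludes at most one value by Lemma \ref{lem:excl}.
\end{proof}

\begin{lemma}\label{lem:square}
Let $T\in\C[X_1,\dots,X_t]$, with $t\le n$, be multi-affine and nonzero at $(0,\dots,0)$ and at $(1,\dots,1)$. Let $z_1,\dots,z_t$ be random variables with finitely many values, such that $\Pr(z_i=a\mid z_1,\dots,z_{i-1})\le\varepsilon$ for all $i$ and $a$. Then
\[
\Pr\bigl(T(z_1,\dots,z_t)=T(z_1^2,\dots,z_t^2)=0\bigr)\le2n^2\varepsilon^2 .
\]
\end{lemma}

\begin{proof}
Write $X^2=(X_1^2,\dots,X_t^2)$. We first show that $T(X)$ and $T(X^2)$ are coprime. Let $G$ be a common irreducible factor, normalized by $G(0)=1$. The irreducible factors of a multi-affine polynomial involve disjoint sets of variables, so $G(X)$ divides $G(X^2)$.

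Let $S$ be the set of indices of the variables in $G$. For $i\in S$, let $G_i$ be obtained from $G$ by replacing $X_i$ with $-X_i$. It is irreducible, is not proportional to $G$, and also divides $G(X^2)$. Comparing degrees and constant terms gives $G(X^2)=G\,G_i$. So $G_i$ does not depend on $i$, which means that $G=1+c\prod_{i\in S}X_i$ with $c\ne0$. The same identity then gives $c=-c^2$. Hence $c=-1$ and $T(1,\dots,1)=0$, a contradiction.

The common zero set is therefore empty, or has pure codimension $2$ and degree at most $2n^2$ by B\'ezout's theorem. It remains to show that $\Pr(z\in V)\le\varepsilon^\nu\deg V$ for an irreducible variety $V\subseteq\C^t$ of codimension $\nu$. This is the Schwartz--Zippel argument for varieties (compare \cite{BT}), by induction on $t$, the case $t=0$ being trivial. If $X_1$ is constant on $V$, then $V=\{a\}\times V'$, where $V'$ has codimension $\nu-1$ and the same degree, and $\Pr(z_1=a)\le\varepsilon$. Otherwise every nonempty slice $V\cap\{X_1=a\}$ has pure codimension $\nu$ in $\C^{t-1}$ and degree at most $\deg V$. In both cases, conditioning on $z_1$ completes the induction.
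\end{proof}

The next lemma is a case of Brun's pure sieve. Put $Z=\lceil\exp(n^{2/3})\rceil$.

\begin{lemma}\label{lem:sieve}
Let $n$ be sufficiently large. Let $\mathcal P$ be an arithmetic progression with $Y\ge Z$ terms, and let $\Pi$ be a set of primes in $[n^{3/4},n^3]$ that do not divide its difference. For $p\in\Pi$, let $\Omega_p$ be a set of at most $C_1\sqrt n$ residues modulo $p$, and put $\rho=\prod_{p\in\Pi}(1-|\Omega_p|/p)$. Then each factor of $\rho$ is at least $1/2$, $\rho\ge e^{-O(\sqrt n)}$, and between $Y\rho/2$ and $2Y\rho$ terms of $\mathcal P$ avoid every $\Omega_p$.
\end{lemma}

\begin{proof}
For large $n$ we have $|\Omega_p|/p\le1/2$. By (N4), $W=\sum_p|\Omega_p|/p=O(\sqrt n)$, so $\rho\ge e^{-2W}=e^{-O(\sqrt n)}$.

For $I\subseteq\Pi$, the number of terms that lie in $\Omega_p$ for every $p\in I$ differs from $Y\prod_{p\in I}|\Omega_p|/p$ by at most $\prod_{p\in I}|\Omega_p|$. Truncate inclusion--exclusion at $|I|=b:=\lceil n^{3/5}\rceil$, both for the required count and for $\rho$. By the Bonferroni inequalities, the count differs from $Y\rho$ by at most
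\[
2Y\frac{W^b}{b!}+\Bigl(1+\sum_p|\Omega_p|\Bigr)^b\le2Ye^{-b}+n^{4b}.
\]
This is less than $Y\rho/2$ for large $n$.
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose that the topology is leader-follower connected, $k>0$, and {\rm(A)} holds. Then Network \eqref{net} is controllable for some dimensions with
\[
\max_i m_i\le2^{\,N+O(n/\sqrt{\ln n})}.
\]
\end{theorem}

\begin{proof}
For each $n$, assumption (A) allows only finitely many matrices $kL$. By Theorem \ref{thm:exist} we may therefore assume that $n$ is large.

\medskip\noindent
\emph{Part 1: the candidate dimensions.} Let $y=C_2n/\sqrt{\ln n}$, where the absolute constant $C_2\ge1$ is fixed at the end. Take $n$ so large that $n^{3/4}\le y\le n$. The implied constants below do not depend on $C_2$. Call a positive integer \emph{rough} if it has no prime factor up to $y$.

For each odd prime $p\le y$, let $\alpha_p$ be least with $\varphi(p^{\alpha_p})>n$. Then $p^{\alpha_p}\le2n^2$. Put
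\[
Q=\prod_{2<p\le y}p^{\alpha_p},\qquad M=2^NQ^2Z^3 .
\]
By (N4), $\ln Q=O(y)$, so $M=2^{N+O(y)}$. At stage $j$ we take $g=2^{N-j+1}$ and choose $m_j$ from
\[
\mathcal P_j=\{1\le m\le M:\ m\equiv g/2\pmod g,\quad m\equiv1\pmod Q\}.
\]
This progression has difference $gQ$ and $Y_j=2^{j-1}QZ^3$ terms. Condition \eqref{ladder} holds with $R=2$, and
\[
\deg\tau_j\le D_j:=nM/g=nQY_j,\qquad \ln D_j=O(n).
\]

\medskip\noindent
\emph{Part 2: the possible moduli.} Fix $m_i\in\mathcal P_i$ for $i<j$. Call an odd integer $q$ \emph{active} if $\Phi_q\mid\tau_j$. Since $g$ is a power of $2$, this is equivalent to
\begin{equation}\label{active}
T_j(\zeta^{m_1},\dots,\zeta^{m_{j-1}})=0\quad\text{for every primitive $q$-th root of unity }\zeta .
\end{equation}
By Lemma \ref{lem:ladder}, every $m_j\in\mathcal P_j$ for which stage $j$ fails at a root of unity is excluded by $\Phi_q$ for an active $q$. We prove three claims.

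\smallskip
(a) \emph{Every active $q$ equals $dr$, where $d\mid Q$, $\varphi(d)<n$ and $r$ is rough.}

Put $d=\gcd(q,Q)$ and $r=q/d$, and let $\zeta$ be a primitive $q$-th root of unity. Since $m_i\equiv1\pmod Q$, the polynomial $T_j(X\zeta^{m_1-1},\dots,X\zeta^{m_{j-1}-1})$ has coefficients in $\Q(\zeta^Q)=\Q(\mu_r)$. It has a nonzero constant term and degree less than $n$, and it vanishes at $X=\zeta$. Hence $\varphi(d)\le\varphi(q)/\varphi(r)<n$. So no $p^{\alpha_p}$ divides $d$. Each prime factor of $Q$ therefore occurs in $d$ to the same power as in $q$, and $r$ is rough.

\smallskip
(b) \emph{For each rough $r$, at most $C_1\sqrt n$ divisors $d$ of $Q$ make $dr$ active.}

Fix a primitive $r$-th root of unity $\eta$. If $dr$ is active and $\kappa$ is a primitive $d$-th root of unity, apply \eqref{active} to $\zeta=\kappa\eta$. As $\kappa^{m_i}=\kappa$, we find that $\kappa$ is a root of $T_j(X\eta^{m_1},\dots,X\eta^{m_{j-1}})$. This polynomial is nonzero, has degree less than $n$, and does not depend on $d$. Thus $\sum\varphi(d)<n$, and (N3) applies.

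\smallskip
(c) \emph{If $q$ is active and $r=1$, then $\Phi_q$ excludes no element of $\mathcal P_j$.}

Suppose that $m_j\in\mathcal P_j$ and that stage $j$ fails at $\lambda$, where $\lambda^g$ has order $q\mid Q$. Let $\zeta$ be the primitive $q$-th root of unity with $\zeta^g=\lambda^g$. Since $g$ divides $m_1,\dots,m_{j-1}$ and $2m_j$, we have $\lambda^{m_i}=\zeta$ for $i<j$ and $\lambda^{m_j}=\pm\zeta$. Multiplying \eqref{pbh} by $\xi^*$ gives
\[
k\,\xi^*L\xi=-\zeta\Bigl(\sum_{i<j}|\xi_i|^2\pm1\Bigr).
\]
The left side is positive by (G1), so $\zeta$ is real. As $q$ is odd, $\zeta=1$. This contradicts $\tau_j(1)>0$.

\medskip\noindent
\emph{Part 3: a random choice.} Given $m_1,\dots,m_{j-1}$ and a prime $y<p\le n^3$, let $\Omega_p$ consist of the residues modulo $p$ of the values excluded by the polynomials $\Phi_{dp}$, where $d\mid Q$ and $dp$ is active. By (b) and Lemma \ref{lem:excl}, $|\Omega_p|\le C_1\sqrt n$. Choose $m_j$ uniformly from the elements of $\mathcal P_j$ that avoid every $\Omega_p$. Do this for $j=1,\dots,N$, whether or not an earlier stage has failed.

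By Lemma \ref{lem:sieve} there are at least $Y_j\rho/2$ elements to choose from. So, conditionally on the earlier choices, each value has probability at most $\Gamma/Y_j$, for a deterministic $\Gamma=e^{O(\sqrt n)}$. Also, for every rough $r$ and every $a$,
\begin{equation}\label{atoms}
\Pr\bigl(m_j\equiv a\ (\mathrm{mod}\ r)\mid m_1,\dots,m_{j-1}\bigr)\le\varepsilon_r:=
\begin{cases}8\cdot2^{\omega(r)}/r,& r\le Z,\\ 2\Gamma/Z,& r>Z.\end{cases}
\end{equation}
To see this, note that $r$ is coprime to $gQ$, so the terms congruent to $a$ form a progression whose length is within $1$ of $Y_j/r$. For $r>Z$, the probability is at most $\Gamma(1/r+1/Y_j)\le2\Gamma/Z$. For $r\le Z$, the length lies between $Z$ and $2Y_j/r$. Apply Lemma \ref{lem:sieve} to this progression, omitting the primes that divide $r$. At most $4\cdot2^{\omega(r)}Y_j\rho/r$ of its terms survive, and division by $Y_j\rho/2$ gives \eqref{atoms}.

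Let $q=dr$ be as in (a), and let $\zeta$ be a primitive $q$-th root of unity. If $q$ is active, then \eqref{active} holds for both $\zeta$ and $\zeta^2$. The value of $\zeta^{m_i}$ determines $m_i$ modulo $r$. Hence \eqref{atoms} and Lemma \ref{lem:square} give
\begin{equation}\label{pactive}
\Pr(q\text{ is active at stage }j)\le2n^2\varepsilon_r^2 .
\end{equation}

\medskip\noindent
\emph{Part 4: the probability of failure.} By (c) and the construction, no failure comes from a modulus $q=dr$ in which $r=1$ or $r$ is a prime up to $n^3$. Three cases remain.

\smallskip
\emph{Failure at a number that is not a root of unity.} By Lemma \ref{lem:mahler}, this has probability $O(n^5\Gamma/Y_j)$ at stage $j$. The sum over $j$ tends to $0$ as $n\to\infty$.

\smallskip
\emph{Failure with $r\le Z$.} Here $q$ must be active, and $m_j$ must then fall into one class modulo $r$ that is determined by the earlier choices. By \eqref{atoms} and \eqref{pactive}, the probability is at most $2n^2\varepsilon_r^3$. There are at most $n$ stages and $C_0n$ values of $d$. So the total is $O(n^4)\sum_r8^{\omega(r)}r^{-3}$, where $r$ runs over the rough composite numbers and the primes above $n^3$. By (N4),
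\[
\delta:=\sum_{p>y}8p^{-3}=O\Bigl(\frac1{y^2\ln y}\Bigr)=O(C_2^{-2}n^{-2}).
\]
The composite numbers contribute at most $\delta^2+\delta^3+\cdots=O(C_2^{-4}n^{-4})$ to the sum over $r$, and the primes contribute $O(n^{-6})$. The total probability is $O(C_2^{-4})+O(n^{-2})$.

\smallskip
\emph{Failure with $r>Z$.} The active moduli satisfy $\sum\varphi(q)\le D_j$. So there are at most $C_1\sqrt{D_j}$ of them, and each is at most $D_j^2$, because $\varphi(q)\ge\sqrt q$ for odd $q$. Given the earlier choices, the probability of this kind of failure at stage $j$ is at most $\Gamma\sum(1/r+1/Y_j)$, summed over the active $q=dr$ with $r>Z$. By \eqref{pactive}, its expectation is at most
\[
\Gamma\cdot2n^2\Bigl(\frac{2\Gamma}{Z}\Bigr)^2\cdot C_0n\sum_{r\le D_j^2}\frac1r+\frac{C_1\Gamma\sqrt{D_j}}{Y_j}
=O\Bigl(\frac{n^4\Gamma^3}{Z^2}\Bigr)+O\Bigl(\frac{\Gamma\sqrt n}{Z^{3/2}}\Bigr).
\]
Since $\Gamma=e^{O(\sqrt n)}$ and $Z\ge\exp(n^{2/3})$, the sum over $j$ tends to $0$.

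\smallskip
Fix $C_2$ so that the term $O(C_2^{-4})$ is below $1/2$. For large $n$, the probability that some stage fails is less than $1$. Hence some choice of dimensions, all at most $M$, makes the network controllable.
\end{proof}

\begin{corollary}\label{cor:rate}
Let $M(n)$ be the least integer such that, for every connected unit-weight graph on $n\ge2$ nodes and every single leader, Network \eqref{net} with $k=1$ is controllable for some dimensions not exceeding $M(n)$. Then
\[
2^{n-2}\le M(n)\le2^{\,n+O(n/\sqrt{\ln n})},\qquad\text{and so}\qquad \lim_{n\to\infty}M(n)^{1/n}=2 .
\]
\end{corollary}

\begin{proof}
Combine Proposition \ref{prop:star} with Theorem \ref{thm:upper}.
\end{proof}

\subsection{Controllability with Small Dimensions}

The exponential cost comes from modes on the unit circle, and it can be removed through the gain. Let $\lambda_F>0$ be the smallest eigenvalue of the principal submatrix of $L$ on the followers.

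\begin{theorem}\label{thm:small}
Suppose that the topology is leader-follower connected.

1) If {\rm(A)} holds and $k\lambda_F>1$, then Network \eqref{net} is controllable for some dimensions of size $O(n^2\ln^3n)$.

2) Let the weights be arbitrary. Suppose that the followers have pairwise different dimensions, and that each follower is adjacent to a leader or to a follower of smaller dimension. Then Network \eqref{net} is controllable for all but finitely many $k$.
\end{theorem}

\begin{proof}
1) If a stage fails at $\lambda$ with $|\lambda|\le1$, then \eqref{pbh} gives
\[
k\lambda_F\|\xi\|^2\le k\,\xi^*L\xi=\Bigl|\sum_i\lambda^{m_i}|\xi_i|^2\Bigr|\le\|\xi\|^2,
\]
which is impossible. So no stage fails at a root of unity. Choose the dimensions successively from $\{1,\dots,M\}$, with $g=1$. By Lemma \ref{lem:mahler}, each stage fails for $O(n^2\ln^3(3nM))$ values. This is less than $M$ when $M=\lceil Cn^2\ln^3n\rceil$ and $C$ is a large absolute constant.

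2) The minors of the controllability matrix are polynomials in $k$, so it suffices to find one good gain. Suppose there is none. Take a sequence $k\to\infty$ with corresponding solutions $(\lambda,\xi)$ of \eqref{pbh}, where $\|\xi\|=1$ and $\xi$ vanishes on the leaders. Put $z_i=\lambda^{m_i}/k$, so that $z_i\xi_i=-(L\xi)_i$. Along a subsequence, $\xi\to\hat\xi$ and $z_i\to\hat z_i\in\C\cup\{\infty\}$ for each follower $i$.

If $\hat z_i=\infty$, then $\hat\xi_i=0$. Otherwise $(L\hat\xi)_i=-\hat z_i\hat\xi_i$. Since $\hat\xi^*L\hat\xi>0$, some follower $v$ has $\hat\xi_v\ne0$ and $\hat z_v\notin\{0,\infty\}$. It follows that $|\lambda|\to\infty$. Therefore $\hat z_i=0$ on the set $S$ of followers with $m_i<m_v$, and $\hat z_i=\infty$ for the followers with $m_i>m_v$.

Rescale so that $\hat\xi_v=1$. Then $\hat\xi$ vanishes outside $S\cup\{v\}$, and $(L\hat\xi)_i=0$ for $i\in S$. By (G2), $\hat\xi$ is nonnegative, and it is positive at every node joined to $v$ by a path inside $S\cup\{v\}$. By hypothesis, one such node (possibly $v$) is adjacent to a leader $l$. Hence $(L\hat\xi)_l<0$. But row $l$ of \eqref{pbh} gives $(L\xi)_l=0$ along the whole sequence, a contradiction.
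\end{proof}

\begin{remark}
The star of Proposition \ref{prop:star} has $k\lambda_F=1$, so the strict inequality in part 1) is needed. In part 2), the dimensions $1,\dots,N$ may be assigned in order of distance from the leaders. No smaller range works on that star for any gain, since two leaves of equal dimension give an uncontrollable mode.
\end{remark}

\section{Examples}

\begin{example}\label{ex:both}
Let followers $1$ and $2$ be joined only to the leader $3$, and let $k=1$. With unit weights, $(L,e_3)$ is uncontrollable. Nevertheless, Network \eqref{net} with $(m_1,m_2)=(1,2)$ is controllable by Proposition \ref{prop:star}.

Now take $a_{13}=2$ and $a_{23}=8$. The pair $(L,e_3)$ is controllable, because the two weights differ. But for $(m_1,m_2)=(1,3)$, equation \eqref{pbh} is solved by $\lambda=-2$ and $\xi=(4,-1,0)^T$. So the conclusion of \cite[Corollary 3]{Zhao} can fail when the dimensions are unequal.
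\end{example}

\begin{example}\label{ex:density}
On the star of Proposition \ref{prop:star} with $N$ leaves, choose the dimensions independently and uniformly from $\{1,\dots,M\}$. As $M\to\infty$, the $2$-adic valuation of each equals $v$ with probability $2^{-v-1}$. So the probability of controllability tends to
\[
N!\sum_{0\le v_1<\dots<v_N}\ \prod_{i=1}^N2^{-v_i-1}=\frac{N!}{(2^1-1)(2^2-1)\cdots(2^N-1)}.
\]
This is $2/3$ for two leaves, $2/7$ for three, and about $0.012$ for five. By contrast, almost every choice of agent-dependent gains makes the first-order star controllable \cite{Zhao}.
\end{example}

\begin{example}
Different $2$-adic valuations are not sufficient on other topologies. Let node $4$ be the leader, let $k=1$, and take the weights $a_{12}=7/3$, $a_{14}=a_{24}=1/3$ and $a_{34}=1$. The dimensions $(m_1,m_2,m_3)=(4,2,3)$ satisfy \eqref{ladder} with $R=2$.

Let $\zeta$ be a primitive cube root of unity and $\lambda=-\zeta$. Then $(\lambda^{m_1},\lambda^{m_2},\lambda^{m_3})=(\zeta,\zeta^2,-1)$. Since $(8/3+\zeta)(8/3+\zeta^2)=(7/3)^2$, the follower block of the matrix in \eqref{pbh} has a two-dimensional kernel. Some nonzero vector in this kernel also satisfies the equation of the leader, so the network is uncontrollable. Thus the odd moduli in the proof of Theorem \ref{thm:upper} do occur.
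\end{example}

\section{Conclusions}

On an undirected topology with fixed positive weights and a fixed positive common gain, the dimensions of the agents can make the network controllable exactly when it is leader-follower connected. This is the same condition as for freely chosen agent-dependent gains, but the cost is very different. With one leader, unit weights and unit gain, the largest dimension needed in the worst case is $2^{n+o(n)}$. It drops to $n-1$ if the common gain may avoid finitely many values.

The results concern exact controllability and give no bound on the control energy. The proofs of Theorems \ref{thm:exist} and \ref{thm:upper} use the symmetry of $L$, so directed topologies are not covered. Whether $M(n)$ equals $2^{n-2}$ exactly is left open.

\end{document}
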